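\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}

\newcommand{\I}{\mathrm{I}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\bad}{\mathbin{\boxast}}
\newcommand{\good}{\mathbin{\varoast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gs}{G_{\star}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Arikan}{Ar{\i}kan}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Which Binary Kernels Inherit the\\ Inequalities of \Arikan's Transform?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goela and Raginsky showed that the total of a functional $\I_f$ of the Blackwell measure never increases under \Arikan's transform of two symmetric binary-input channels if and only if it never increases for two binary symmetric channels (BSCs). A binary kernel is called certified if every continuous $f$ that passes this two-BSC test obeys the same inequality under the kernel, for all symmetric and not necessarily identical input channels. It is shown that a kernel is certified if and only if it is a network of $2\times2$ transforms, and that these networks are characterized by a single excluded minor of size $4$. One polynomial $f$ passes the test and violates the inequality for every other kernel, including every kernel with exponent above $1/2$. For the excluded kernel itself, the violation occurs on four copies of one BSC. Thus a functional can be a supermartingale along \Arikan's polarization process for every symmetric channel and lose this property when the kernel is changed. Finally, an explicit convex $f$ shows that the test is not necessary for the supermartingale property along \Arikan's process.
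\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{olar} codes~\cite{arikan09} are built from one operation, which replaces two binary-input channels (BICs) $W,W'$ by a worse channel $W\bad W'$ and a better channel $W\good W'$. This operation conserves total capacity, and it does not increase the total Bhattacharyya parameter. Goela and Raginsky~\cite{GR} studied such facts for all functionals $\I_f(W)$ that are averages of a continuous function $f$ under the Blackwell measure of $W$. They proved that
\begin{equation}\label{eq:two}
\I_f(W\bad W')+\I_f(W\good W')\le \I_f(W)+\I_f(W')
\end{equation}
holds for all symmetric BICs as soon as it holds for all pairs of BSCs. We call the latter condition the \emph{two-BSC test}.

Any invertible binary $\ell\times\ell$ matrix, or \emph{kernel}, turns $\ell$ channels into $\ell$ synthetic channels~\cite{KSU}. One might expect an inequality valid for two arbitrary channels to hold for every kernel, so that the test would settle all kernels at once. This paper determines the kernels for which that expectation is correct.

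\subsection{Overview of contributions}

Sec.~\ref{sec:setup} defines certified kernels, butterfly networks, minors, and a particular $4\times4$ kernel $\Gs$. The results are as follows:
\begin{itemize}
\item Sec.~\ref{sec:counter} proves that some polynomial $f$ passes the test, although $\Gs$ increases the total of $\I_f$ on four copies of a very noisy BSC (Theorem~\ref{thm:counter}).

\item Sec.~\ref{sec:structure} proves that a kernel of size $\ell$ with no $\Gs$ minor is a network of at most $\frac{\ell}{2}\log_2\ell$ transforms of size two (Theorem~\ref{thm:structure}).

\item Sec.~\ref{sec:main} combines these facts. When the input channels are allowed to differ, the test certifies exactly the networks (Theorem~\ref{thm:main}). It certifies every kernel of size at most three, no kernel with exponent above $1/2$, and an exponentially small fraction of all kernels.

\item Sec.~\ref{sec:process} gives an explicit convex $f$ that fails the test, although $\I_f$ is a supermartingale along \Arikan's process for every symmetric BIC (Theorem~\ref{thm:process}).
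\end{itemize}

\subsection{Relation to prior work}

The closest work is~\cite{GR}, which introduced the test and applied it to the squared maximal correlation $\rho^2_{\max}$. Related inequalities for \Arikan's transform concern Gallager's function $E_0$~\cite{AT} and varentropy~\cite{arikan16}. The abstract of~\cite{GR} also describes the test as necessary for the supermartingale property. What is proved in~\cite[Theorem~6]{GR} is necessity for~\eqref{eq:two}, and Sec.~\ref{sec:process} shows that these two statements differ.

Some individual inequalities do extend beyond size two. For $\rho^2_{\max}$, the inequality holds for every kernel by the comparison used in information percolation~\cite{PW}. Indeed, the erasure channel $\BEC(1-\rho^2_{\max}(W))$ is less noisy than a symmetric $W$; this order tensorizes and controls $\chi^2$-divergences~\cite{MP}; and on erasure channels $\rho^2_{\max}$ equals the capacity, which is conserved. Recently, the comparison of $W$ with the erasure channel of equal Bhattacharyya parameter was extended from trees to the conditional entropy of every binary linear code~\cite{bhat}. Our results show that such extensions are not automatic. None of them is used below.

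Networks of $2\times2$ transforms are used to build polar codes of arbitrary length; see, e.g.,~\cite{YM}. Our description of them is modeled on the excluded-minor theorems for series--parallel graphs and matroids~\cite{duffin,bryl}. Those theorems concern one code at a time and do not detect $\Gs$, whose synthetic channels are all series--parallel. Two further ideas are borrowed. For very noisy channels the test resembles the subquadratic inequality $g(a+b)+g(a-b)\le2g(a)+2g(b)$~\cite{KT}, and Sec.~\ref{sec:counter} starts from its solution $\sin^2$. Appendix~\ref{app:extension} uses convexity with respect to entropy, a standard device in information combining~\cite{LH,JA}.

\subsection{Frequently used notation}

All channels are output-symmetric BICs with finite output alphabets, and $\equiv$ denotes Blackwell equivalence. We write $[\ell]=\{1,\dots,\ell\}$, $\delta_t$ for a Dirac measure, and $h_2$ for the binary entropy function. A binary word on a subset of $[\ell]$ is padded with zeros when it is regarded as a word on $[\ell]$.

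\section{Kernels and the two-BSC test}\label{sec:setup}

\subsection{The gap function}

The Blackwell measure of $W$ is the law of the posterior probability $S$ of the input $0$ under a uniform input, and $\I_f(W)=\mathbf{E}[f(S)]$. Let $\mu_W$ be the law of the \emph{bias} $|2S-1|$. Thus $\BSC(p)$ has bias $|1-2p|$, a \emph{perfect} channel has bias $1$, and a \emph{useless} channel has bias $0$. Every $W$ is equivalent to a compound of BSCs whose biases have law $\mu_W$~\cite{LH}. Moreover,
\[
\I_f(W)=\int F\,d\mu_W,\qquad
F(t)=\frac{f(\frac{1+t}{2})+f(\frac{1-t}{2})}{2}.
\]

For biases $y\le x$, put
\[
x_\pm=\frac{x\pm y}{1\pm xy},\qquad w_\pm=\frac{1\pm xy}{2}.
\]
On BSCs with these biases, $\bad$ produces the law $\delta_{xy}$, and $\good$ produces $w_+\delta_{x_+}+w_-\delta_{x_-}$, where an atom of weight zero is omitted. Both operations extend bilinearly to all channels, and $W\good W'$ is equivalent to sending one bit through both $W$ and $W'$~\cite[Corollaries~1 and~2]{GR}. We shall use
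\[
\artanh x_\pm=\artanh x\pm\artanh y,\qquad \sum_\pm w_\pm x_\pm=x .
\]

\begin{definition}[Two-BSC test~\cite{GR}]
The gap function of $F$ is
\begin{equation}\label{eq:gap}
\Gamma_F(x,y)=F(x)+F(y)-F(xy)-\sum_\pm w_\pm F(x_\pm)
\end{equation}
for $0\le y\le x\le1$, extended by symmetry to $[0,1]^2$. A continuous $f$ passes the test if $\Gamma_F\ge0$ everywhere.
\end{definition}

The gap vanishes when $y=0$ or $x=1$. The right side of~\eqref{eq:two} minus its left side equals $\iint\Gamma_F\,d\mu_W\,d\mu_{W'}$. This is why the test is equivalent to~\eqref{eq:two}.

\begin{example}[Three gap functions]
Capacity corresponds to
\[
\phi(t)=1-h_2\Bigl(\frac{1-t}{2}\Bigr)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)\ln2},
\]
and $\Gamma_\phi=0$. For $y\le x<1$, the functions $t$ and $t^2$ have gaps
\begin{equation}\label{eq:gaps}
\Gamma_t=y(1-x),\quad
\Gamma_{t^2}=\frac{x^2y^2(1-x^2)(1-y^2)}{1-x^2y^2}.
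\end{equation}
The second is the formula for $\rho^2_{\max}$ in~\cite[Theorem~7]{GR}.
\end{example}

\subsection{Certified kernels}

Let $G$ be a kernel of size $\ell$, and let $U$ be uniform on $\FF^\ell$. Send the bits of $X=UG$ through independent channels $W_1,\dots,W_\ell$ with joint output $Y$. The $i$th synthetic channel $W^{(i)}$ maps $U_i$ to $(Y,U_1,\dots,U_{i-1})$.

Let $C_i$ be the span of rows $i+1,\dots,\ell$ of $G$. We call
\[
\FF^\ell=C_0\supset C_1\supset\dots\supset C_\ell=\{0\}
\]
the \emph{chain} of $G$. The receiver can undo a known translation of $X$ by using the output symmetries. Hence $W^{(i)}$ is equivalent to the channel that sends a uniform word of $C_i$ on input $0$, and a uniform word of $C_{i-1}\setminus C_i$ on input $1$. In particular, it is symmetric and depends on $G$ only through the chain.

\begin{definition}[Certified kernel]
A kernel $G$ is certified if every continuous $f$ that passes the test satisfies
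\begin{equation}\label{eq:kernel}
\sum_{i=1}^\ell \I_f(W^{(i)})\le\sum_{j=1}^\ell \I_f(W_j)
\end{equation}
for all symmetric BICs $W_1,\dots,W_\ell$.
\end{definition}

Replacing $f$ by $-f$ shows that reversing both inequalities gives the same class of kernels.

The \emph{polarization process} of $G$ starts at a channel $W$. At each step it applies $G$ to $\ell$ copies of the current channel and selects a synthetic channel uniformly at random. The functional $\I_f$ is a supermartingale along this process for every $W$ if and only if~\eqref{eq:kernel} holds whenever the inputs are identical.

\subsection{Butterfly networks and minors}

\begin{definition}[Butterfly network]
A butterfly replaces two entries $V,V'$ in a list of channels by $V\bad V'$ and $V\good V'$. A kernel is a butterfly network if a fixed finite sequence of butterflies, followed by a fixed reordering, turns every list $(W_1,\dots,W_\ell)$ into $(W^{(1)},\dots,W^{(\ell)})$, up to equivalence.
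\end{definition}

\begin{definition}[Minor]
Partition $[\ell]$ into sets $P,N,R$. The reduction of a code $C$ is
\[
\{c|_R:\ c\in C,\ c|_P=0\}.
\]
Reducing every code in the chain of $G$ and deleting repetitions gives the chain of a kernel of size $|R|$. Any kernel with this chain, under any ordering of $R$, is called a minor of $G$.
\end{definition}

\begin{lemma}[Channels of a minor]\label{lem:minor}
Let $W_j$ be perfect for $j\in P$ and useless for $j\in N$. Up to equivalence, the synthetic channels of $G$ consist of $|P|$ perfect channels, $|N|$ useless channels, and the synthetic channels of the minor with inputs $(W_j)_{j\in R}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:minor}.
\end{proof}

\begin{example}[The kernel $\Gs$]
Let
\[
\Gs=\begin{bmatrix}0&0&1&0\\0&0&0&1\\0&1&1&0\\1&0&1&1\end{bmatrix}.
\]
Here $U_1=X_1+X_2+X_3$, $U_2=X_1+X_4$, $U_3=X_2$, and $U_4=X_1$. The nontrivial codes in its chain are
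\begin{align*}
C_1^\star&=\{c:\ c_1+c_2+c_3=0\},\\
C_2^\star&=\{0000,\,0110,\,1101,\,1011\},\\
C_3^\star&=\{0000,\,1011\}.
\end{align*}
Its synthetic channels are
\begin{equation}\label{eq:star}
\begin{aligned}
W^{(1)}&\equiv W_1\bad W_2\bad W_3,\\
W^{(2)}&\equiv \bigl(W_1\good(W_2\bad W_3)\bigr)\bad W_4,\\
W^{(3)}&\equiv W_2\good\bigl(W_3\bad(W_1\good W_4)\bigr),\\
W^{(4)}&\equiv W_1\good W_3\good W_4.
\end{aligned}
\end{equation}
Each of them can be produced by butterflies. It will follow from Theorem~\ref{thm:counter} that the four cannot be produced together.
\end{example}

\section{A functional that separates two kernels}\label{sec:counter}

\begin{theorem}[Failure for $\Gs$]\label{thm:counter}
There are a polynomial $f_\star$ that passes the two-BSC test and a number $p_\star\in(0,\frac12)$ such that, when $\Gs$ is applied to four copies of $W=\BSC(p_\star)$,
\[
\sum_{i=1}^4\I_{f_\star}(W^{(i)})>4\,\I_{f_\star}(W).
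\]
Thus $\I_{f_\star}$ is a supermartingale along \Arikan's process for every symmetric BIC, but not along the process of $\Gs$ started at $W$.
\end{theorem}

\subsection{Reduction to an interval}

It suffices to pass the test on pairs whose biases stay in a fixed interval. For a compact interval $J\subset(0,1)$, define the compact set
\[
\cP_J=\{(x,y):\ y\le x\ \text{ and }\ x,y,xy,x_+,x_-\in J\}.
\]

\begin{lemma}[Extension from an interval]\label{lem:extension}
Let $\tau$ be a finite signed measure on $J$ with $\int\phi\,d\tau=0$. Suppose that $g$ is continuous on $J$, that $\Gamma_g>0$ on $\cP_J$, and that $\int g\,d\tau>0$. Then there is an even polynomial $F$ with $\Gamma_F\ge0$ on $[0,1]^2$ and $\int F\,d\tau>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:extension}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

Let $W$ be the BSC of bias $\eps$, where $\eps>0$ is sufficiently small. All implied constants below are absolute. Put
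\[
L(t)=\frac{\artanh t}{\artanh\eps},\qquad J=[\eps^3,\,L^{-1}(3)].
\]
On $J$ we have $t\le3\eps$ and $L(t)=(t/\eps)(1+O(\eps^2))$.

Fix a continuous $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2.3]$ and $0$ on $[2.5,\infty)$. Define
\begin{gather*}
g_0(t)=\frac{\sin^2(\pi L(t))}{\pi^2},\qquad
g_1(t)=\frac{t^2}{\eps^2}\,\chi\Bigl(\frac{t}{\eps^2}\Bigr),\\
g_2(t)=\frac{3t^2}{2\eps^4}\,\chi\Bigl(\frac{t}{4\eps^3}\Bigr),\\
g(t)=g_0(t)-g_1(t)-g_2(t)+\eps^{3/2}t .
\end{gather*}
Expanding the sine gives
\begin{equation}\label{eq:small}
g_0(t)=t^2/\eps^2+O(\eps^4)\qquad\text{for }t\le2.5\,\eps^2 .
\end{equation}

\emph{Step 1: The kernel increases the total of $g$.} Let
\[
\tau=\sum_{i=1}^4\mu_{W^{(i)}}-4\delta_\eps .
\]
The chain rule for mutual information gives $\int\phi\,d\tau=0$. The function $g_0-g_1-g_2$ vanishes at $\eps$. We compute its mean for each channel in~\eqref{eq:star}.
\begin{itemize}
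\item $W^{(1)}$ has bias $\eps^3$. By~\eqref{eq:small}, the mean is $-\frac32\eps^2+O(\eps^4)$.
\item $W^{(2)}$ has biases $\eps^2(1+O(\eps))$. The mean is $O(\eps^4)$.
\item The channel $W\bad(W\good W)$ has bias $2\eps^2/(1+\eps^2)$ with probability $(1+\eps^2)/2$, and bias $0$ otherwise. For $W^{(3)}$, therefore, $L=1\pm2\eps+O(\eps^3)$ with total probability $(1+\eps^2)/2$, and $L=1$ otherwise. The mean is $2\eps^2+O(\eps^4)$.
\item $W^{(4)}$ has $L\in\{1,3\}$. The mean is $0$.
\end{itemize}
All these biases lie in $J$. The linear term of $g$ contributes $O(\eps^{5/2})$, so
\[
\int g\,d\tau=\tfrac12\eps^2+O(\eps^{5/2})>0 .
\]

\emph{Step 2: The gap is positive on $\cP_J$.} Let $(x,y)\in\cP_J$, $a=L(x)$, and $b=L(y)$. Then $L(x_\pm)=a\pm b$. Since $a+b\le3$, we have $ab\le9/4$, and so
\begin{equation}\label{eq:range}
\eps^3\le xy\le2.3\,\eps^2,\qquad x\ge\eps^{3/2},\qquad y\ge\eps^2/3 .
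\end{equation}
Put $\Pi=\sin(\pi a)\sin(\pi b)$. The addition formula for the sine gives
\begin{align*}
&\pi^2\Bigl[g_0(x)+g_0(y)-\sum_\pm w_\pm g_0(x_\pm)\Bigr]\\
&\qquad=2\Pi^2-2xy\,\Pi\cos(\pi a)\cos(\pi b)\ \ge\ \Pi^2-x^2y^2 .
\end{align*}
By~\eqref{eq:small} and~\eqref{eq:range}, $g_1(xy)-g_0(xy)=O(\eps^4)$, and $g_1(x)=g_2(x)=g_2(y)=0$. The values of $g_1$ and $g_2$ at $x_\pm$ enter $\Gamma_g$ with a positive sign and may be dropped. By~\eqref{eq:gaps}, the linear term contributes $\eps^{3/2}y(1-x)\ge\eps^{7/2}/4$. Hence
\begin{equation}\label{eq:lower}
\Gamma_g\ge\Bigl[\frac{\Pi^2}{\pi^2}+g_2(xy)-g_1(y)\Bigr]+\frac{\eps^{7/2}}4-O(\eps^4).
\end{equation}
It remains to show that the bracket is at least $-O(\eps^4)$.

If $y\ge2.5\,\eps^2$, then $g_1(y)=0$ and the bracket is nonnegative. Otherwise $x>0.4\,\eps$ and $xy\le7.5\,\eps^3$. In this case $a\ge0.39$, and the cutoff in $g_2(xy)$ equals $1$. Since $\Pi^2/\pi^2=\sin^2(\pi a)\,g_0(y)$, Eqn.~\eqref{eq:small} shows that the bracket is at least
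\[
\frac{y^2}{\eps^2}\Bigl(\frac32a^2-\cos^2(\pi a)\Bigr)-O(\eps^4).
\]
The expression in parentheses is nonnegative. This is clear for $a\ge\sqrt{2/3}$. For $0.39\le a\le\sqrt{2/3}$, it follows from
\[
\frac{|\cos(\pi a)|}{a}\le\pi\Bigl|1-\frac1{2a}\Bigr|<1.22<\sqrt{3/2}.
\]
Thus~\eqref{eq:lower} gives $\Gamma_g>0$ on $\cP_J$.

\emph{Step 3: Extension.} Fix $\eps$ small enough for both steps, and let $F$ be given by Lemma~\ref{lem:extension}. Take $f_\star(s)=F(2s-1)$ and $p_\star=(1-\eps)/2$. \qed

\begin{remark}[Source of the violation]
A butterfly that combines $W$ with a BSC of bias $y\asymp\eps^2$ raises the value of $g_0$ on the better channel by about $y^2/\eps^2$. It also emits a channel of bias $\eps y$, on which $g_2$ charges $3/2$ times that amount. The kernel $\Gs$ gains $2\eps^2$ on $W^{(3)}$, but emits only half the squared bias that such butterflies would emit.
\end{remark}

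\begin{remark}[Convexity]
Adding a large multiple of $1-h_2$ to $f_\star$ makes it convex and changes neither inequality. The violation therefore also occurs among functionals that are monotone in the Blackwell order. The polynomial $f_\star$ comes from an approximation argument, and we give no bound on its degree.
\end{remark}

\section{Kernels without a $\Gs$ minor}\label{sec:structure}

\begin{theorem}[Decomposition into butterflies]\label{thm:structure}
If a kernel of size $\ell$ does not have $\Gs$ as a minor, then it is a butterfly network with at most $\frac\ell2\log_2\ell$ butterflies.
\end{theorem}

The proof follows the chain one step at a time and maintains a series--parallel description of the current code. If the procedure finishes, it yields a network. If it stops, it yields the minor.

\subsection{Terms, sums, and states}

\begin{definition}[Terms and sums]
A term is either a coordinate $j\in[\ell]$, or a pair $\langle\Sigma',\Sigma''\rangle$ of sums with no coordinate in common. A sum is a nonempty set of terms, no two of which have a coordinate in common.
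\end{definition}

For a term or sum $A$, let $E(A)$ be its set of coordinates. We attach to $A$ a code $K(A)\subseteq\FF^{E(A)}$, a nonzero linear form $v_A$ on this code called the \emph{value}, and a channel $W[A]$.
\begin{itemize}
\item For a coordinate $j$, the code is $\FF$, the value is the bit itself, and the channel is $W_j$.
\item For a sum, the code is the product of the codes of its terms. The value is the sum of their values, and the channel is the $\bad$-product of their channels.
\item For $\langle\Sigma',\Sigma''\rangle$, the code consists of the words of $K(\Sigma')\times K(\Sigma'')$ whose two values agree. The value is this common bit, and the channel is $W[\Sigma']\good W[\Sigma'']$.
\end{itemize}
By induction, $W[A]$ is equivalent to the channel that, on input $v$, sends a uniform word of $K(A)$ with value $v$. Write $K_0(A)$ for the subcode of words with value $0$.

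A \emph{state} is a collection of blocks whose coordinate sets partition $[\ell]$. A \emph{block} is a free coordinate, with code $\FF$; a frozen coordinate, with code $\{0\}$; or a sum $\Sigma$ of at least two terms, with code $K_0(\Sigma)$. The code of a state is the product of the codes of its blocks.

To \emph{close} a sum $\Sigma$, proceed as follows. If it has at least two terms, make it a block. If $\Sigma=\{j\}$, freeze $j$. If $\Sigma=\{\langle\Sigma',\Sigma''\rangle\}$, close both $\Sigma'$ and $\Sigma''$. In every case, the resulting blocks have product code $K_0(\Sigma)$.

Start with all coordinates free, which is a state with code $C_0$. Suppose we have a state with code $C_{i-1}$, and let $u$ be the linear form on $C_{i-1}$ whose zero set is $C_i$. Call step $i$ \emph{regular} if $u$ vanishes on $K_0(A)$ whenever $A$ is a member of a sum that is a block.

At a regular step, the restriction of $u$ to such a block $\Sigma$ is a linear function of the values of its terms. If this restriction is nonzero, it equals $v_{\Sigma'}$ for some nonempty proper subset $\Sigma'\subset\Sigma$. We then \emph{create} the pair $\langle\Sigma',\Sigma\setminus\Sigma'\rangle$. Its code is $K_0(\Sigma)$, and its value is the restriction of $u$.

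Let $\Sigma_i$ consist of the pairs created at step $i$ and the free coordinates on which $u$ is nonzero. Then $C_{i-1}$ is the product of $K(\Sigma_i)$ and the codes of the remaining blocks, and $u=v_{\Sigma_i}$. Therefore
\begin{equation}\label{eq:synthetic}
W^{(i)}\equiv W[\Sigma_i].
\end{equation}
Removing the blocks just used and closing $\Sigma_i$ gives a state with code $C_i$.

\subsection{Regular steps give a network}

\begin{lemma}\label{lem:regular}
If all $\ell$ steps are regular, then $G$ is a butterfly network with at most $\frac\ell2\log_2\ell$ butterflies.
\end{lemma}

\begin{proof}
The last state has code $\{0\}$, so all its blocks are frozen coordinates. To each created pair $A=\langle\Sigma',\Sigma''\rangle$, assign the butterfly
\[
\bigl(W[\Sigma'],\,W[\Sigma'']\bigr)\longmapsto
\bigl(W[\Sigma'\cup\Sigma''],\,W[\{A\}]\bigr).
\]
To see that these butterflies fit together, list in two ways the sums that are closed during the procedure, including those closed recursively.

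By origin, they are $\Sigma_1,\dots,\Sigma_\ell$ and the two halves of each created pair. Here we use that no pair survives in the last state. By shape, they are the sums $\{j\}$, one for each coordinate; the sums $\{A\}$, one for each created pair; and the sums of at least two terms. A sum of the last kind becomes a block and later gives rise to exactly one pair. These sums are therefore the sums $\Sigma'\cup\Sigma''$.

Thus each closed sum is produced exactly once, as an input channel or as a butterfly output. It is also used exactly once, as a synthetic channel in~\eqref{eq:synthetic} or as a butterfly input. The inputs of a butterfly have fewer coordinates than its outputs. Performing the butterflies in order of increasing $|E(A)|$ therefore gives a network.

Finally, consider the product of the numbers of coordinates of the $\ell$ entries in the list. A butterfly replaces two factors $a,b$ by $a+b,a+b$, so it multiplies the product by at least $4$. The product starts at $1$ and never exceeds $\ell^\ell$. This proves the bound.
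\end{proof}

\subsection{An irregular step gives the minor}

\begin{lemma}\label{lem:irregular}
If the procedure reaches a step that is not regular, then $\Gs$ is a minor of $G$.
\end{lemma}

\begin{proof}
Let this be step $i$, and let $\Sigma$ be a block at which regularity fails. For each term $A$ occurring in $\Sigma$, at any depth, $K_0(A)$ is a subcode of $C_{i-1}$. Choose such a term, with $E(A)$ minimal, for which $u$ does not vanish on $K_0(A)$.

The term $A$ must be a pair $\langle\Sigma',\Sigma''\rangle$. Since $K_0(A)=K_0(\Sigma')\times K_0(\Sigma'')$, we may assume that $u$ does not vanish on $K_0(\Sigma')$. By minimality, $u$ depends there only on the values of the terms of $\Sigma'$, and these range over all vectors of even weight. Hence there are distinct terms $A_2,A_3\in\Sigma'$ such that
\begin{equation}\label{eq:odd}
u(z_2+z_3)=1
\end{equation}
for all words $z_2\in K(A_2)$ and $z_3\in K(A_3)$ of value $1$.

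Choose words $z_1\in K(\Sigma'')$, $z_2\in K(A_2)$, and $z_3\in K(A_3)$ of value $1$ with minimal supports $S_1,S_2,S_3$. Each $z_k$ is the only nonzero word of its code supported in $S_k$. Indeed, if $z$ were another, then $z$ or $z+z_k$ would have value $1$ and smaller support. Consequently, the words of $K(A)$ supported in $S_1\cup S_2\cup S_3$ are exactly
\begin{equation}\label{eq:even}
a_1z_1+a_2z_2+a_3z_3,\qquad a_1+a_2+a_3=0 .
\end{equation}

Next, there is a word $z_4$, supported outside $E(A)$, with $z_1+z_2+z_4\in C_{i-1}$. To build it, move outward from $A$. At each enclosing pair, add a word of value $1$ in the other half. On reaching $\Sigma$, add a word of value $1$ in another of its terms. Choose $z_4$ with minimal support $S_4$.

This support is nonempty. Otherwise, the sum having $A$ as a member would have value $1$ on the codeword $z_1+z_2$. But that sum is either $\Sigma$, which must have value $0$, or half of a pair whose other half has value $0$. Also, by minimality, no nonzero word of $C_{i-1}$ is supported in $S_4$. Together with~\eqref{eq:even}, this shows that the words of $C_{i-1}$ supported in $S_1\cup\dots\cup S_4$ are spanned by
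\[
z_2+z_3\qquad\text{and}\qquad z_1+z_2+z_4 .
\]

The sets $S_k$ are disjoint and nonempty. Let $R$ contain one coordinate from each $S_k$, labeled $k$. Let $N$ be the rest of their union, and let $P$ be the complement of their union. We identify three reductions.
\begin{itemize}
\item The reduction of $C_{i-1}$ is spanned by $0110$ and $1101$, so it is $C_2^\star$.
\item By~\eqref{eq:odd}, the reduction of $C_i$ is spanned by $1011$ or by $1101$. After exchanging labels $2$ and $3$ if necessary, it is $C_3^\star$. This exchange preserves $C_1^\star$ and $C_2^\star$.
\item The pair $A$ was created at some step $t<i$, so $K(A)$ is a direct factor of $C_{t-1}$. By~\eqref{eq:even}, the reduction of $C_{t-1}$ is the product of the even-weight code on $\{1,2,3\}$ and a code on $\{4\}$. It contains $C_2^\star$, so it equals $C_1^\star$.
\end{itemize}
The reduced chain is therefore the chain of $\Gs$.
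\end{proof}

Lemmas~\ref{lem:regular} and~\ref{lem:irregular} prove Theorem~\ref{thm:structure}.

\section{The kernels certified by the test}\label{sec:main}

\begin{theorem}[Characterization of certified kernels]\label{thm:main}
For an invertible binary matrix $G$, the following are equivalent:
\begin{enumerate}
\item $G$ is certified.
\item Inequality~\eqref{eq:kernel} holds for $f=f_\star$ whenever each $W_j$ is perfect, useless, or $\BSC(p_\star)$.
\item $G$ does not have $\Gs$ as a minor.
\item $G$ is a butterfly network.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $f_\star$ passes the test, 1) implies 2).

Suppose that a partition $P,N,R$ gives the minor $\Gs$. Use perfect channels on $P$, useless channels on $N$, and $\BSC(p_\star)$ on $R$. By Lemma~\ref{lem:minor}, the perfect and useless channels cancel from the two sides of~\eqref{eq:kernel}. The remaining inequality fails by Theorem~\ref{thm:counter}. Thus 2) implies 3).

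Theorem~\ref{thm:structure} shows that 3) implies 4). Applying~\eqref{eq:two} to each butterfly shows that 4) implies 1).
\end{proof}

Let $D_i$ be the least weight of a word in $C_{i-1}\setminus C_i$. The \emph{exponent} of a kernel of size $\ell\ge2$ is $\frac1\ell\sum_i\log_\ell D_i$. It governs the decay of the error probability. It equals $1/2$ for \Arikan's kernel and exceeds $1/2$ for some kernels of size $16$~\cite{KSU}.

\begin{corollary}[Small, good, and typical kernels]\label{cor:kernels}\leavevmode
\begin{enumerate}
\item Every kernel of size at most $3$ is certified. A kernel of size $4$ is certified unless it has the chain of $\Gs$, up to a permutation of coordinates.
\item No kernel with exponent greater than $1/2$ is certified.
\item The fraction of kernels of size $\ell$ that are certified is at most $16\,(7/8)^\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from condition 3) of Theorem~\ref{thm:main}.

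For the second, take all inputs equal to $\BEC(z)$. The bit $U_i$ is erased exactly when the erased coordinates cover the support of a word in $C_{i-1}\setminus C_i$. This has probability $\Theta(z^{D_i})$ as $z\to0$. A butterfly maps orders of vanishing $a,b$ to $\min(a,b)$ and $a+b$, so it at most doubles their product. For a certified kernel, Theorems~\ref{thm:structure} and~\ref{thm:main} then give $\prod_iD_i\le\ell^{\ell/2}$.

For the third, we may assume $\ell\ge4$. Suppose that four rows of $G^{-1}$ begin with $110$, $101$, $100$, and $010$. Let $R$ consist of their indices, in this order, and let $P$ contain all other indices. Since $U=XG^{-1}$, the reductions of $C_1,C_2,C_3$ are $C_1^\star,C_2^\star,C_3^\star$. A uniform binary matrix misses one of the four patterns with probability at most $4(7/8)^\ell$, and it is invertible with probability greater than $1/4$.
\end{proof}

\begin{remark}[Recognition]
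One need not search through all minors. By Lemmas~\ref{lem:regular} and~\ref{lem:irregular} and Theorem~\ref{thm:main}, a kernel is certified exactly when the procedure of Sec.~\ref{sec:structure} finishes. Each of its steps requires only linear algebra over $\FF$.
\end{remark}

\section{A supermartingale that fails the test}\label{sec:process}

\Arikan's process combines only identical channels. Hence $\I_f$ is a supermartingale along it for every symmetric BIC if and only if
\begin{equation}\label{eq:copositive}
\iint\Gamma_F(x,y)\,d\mu(x)\,d\mu(y)\ge0
\end{equation}
for all finitely supported probability measures $\mu$ on $[0,1]$. In other words, the gap must be \emph{copositive}. A small perturbation of $\rho^2_{\max}$ shows that this is weaker than the test.

Let $\kappa=10^{-4}$ and $J_1=[\frac12-\kappa,\frac12+\kappa]$. Put
\[
\eta(t)=\frac{\kappa^2}{4}\Bigl(1-\frac{(t-\frac12)^2}{\kappa^2}\Bigr)^{2}\quad\text{for }t\in J_1,
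\]
and $\eta(t)=0$ otherwise.

\begin{theorem}[The test is not necessary]\label{thm:process}
The function $f(s)=(2s-1)^2-\eta(|2s-1|)$ is convex and fails the two-BSC test. Nevertheless, $\I_f$ is a supermartingale along \Arikan's process for every symmetric BIC.
\end{theorem}

\begin{proof}
The function $\eta$ is nonnegative and has a Lipschitz derivative, with $|\eta'|\le\kappa$ and $-1\le\eta''\le2$ almost everywhere. In particular, $f$ is convex. We have $\Gamma_F=\Gamma_{t^2}-\Gamma_\eta$.

For $y\le x<1$, the points $x_\pm$ with weights $w_\pm$ have mean $x$ and variance
\[
V=\frac{y^2(1-x^2)^2}{1-x^2y^2}.
\]
Since $\eta''(\frac12)=-1$, Eqn.~\eqref{eq:gaps} gives, as $y\to0$,
\[
\Gamma_F(\tfrac12,y)=\Bigl(\frac3{16}-\frac9{32}\Bigr)y^2+o(y^2).
\]
This is negative for small $y>0$, so the test fails.

To prove~\eqref{eq:copositive}, put $k(t)=t^2(1-t^2)$ and $J_0=[0,0.1]$. By~\eqref{eq:gaps}, $\Gamma_{t^2}\ge k(x)k(y)$. We bound $\Gamma_\eta$ in three cases, which cover $[0,1]^2$ up to symmetry.
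\begin{itemize}
\item If neither $x$ nor $y$ lies in $J_1$, then $\Gamma_\eta\le0$.
\item If $x\in J_1$ and $y\notin J_0$, then $k(x)k(y)\ge0.0018\,(1-y)$, and
\begin{align*}
\Gamma_\eta&\le\eta(x)-\eta(xy)+\eta(y)\\
&\le2\kappa(1-y)\le\tfrac18k(x)k(y).
\end{align*}
\item If $x\in J_1$ and $y\in J_0$, then $\eta(y)=0$, and $\eta''\ge-1$ gives
\begin{align*}
\Gamma_\eta\le\frac V2&=\frac{(1-x^2)\,k(x)k(y)}{2x^2(1-y^2)(1-x^2y^2)}\\
&\le\tfrac{13}8k(x)k(y).
\end{align*}
\end{itemize}
Let $m_i=\int_{J_i}k\,d\mu$ for $i=0,1$. Integrating these bounds yields
\[
\iint\Gamma_F\,d\mu\,d\mu\ge\tfrac78(m_0+m_1)^2-3m_0m_1\ge0,
\]
because $(m_0+m_1)^2\ge4m_0m_1$.
\end{proof}

\section{Conclusion}

For symmetric input channels that may differ, every inequality of the form~\eqref{eq:two} passes from \Arikan's transform to a binary kernel exactly when the kernel is a butterfly network. The only obstruction is the minor $\Gs$.

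Two questions remain open. The first is the corresponding classification for identical inputs. Networks inherit all the inequalities and $\Gs$ does not, but our passage to larger kernels uses unequal inputs. The second is whether some finite set of kernels could replace \Arikan's kernel in a test that certifies all binary kernels.

\appendices

\section{Proof of Lemma~\ref{lem:minor}}\label{app:minor}

Let $C_i'=\{c\in C_i:\ c|_P=0\}$. The dimensions of these codes fall from $\ell-|P|$ to $0$ in steps of at most one. Thus $C'_{i-1}=C'_i$ for exactly $|P|$ indices. For such an index, $c|_P$ determines whether a word $c\in C_{i-1}$ belongs to $C_i$, so $W^{(i)}$ is perfect.

For any other index, some word of $C_{i-1}\setminus C_i$ vanishes on $P$. Hence $c|_P$ is independent of the input of $W^{(i)}$. Having seen $c|_P$, the receiver translates by a word of $C_i$ with the same restriction to $P$. This replaces the pair $C_i\subset C_{i-1}$ by $C'_i\subset C'_{i-1}$. The outputs on $N$ may be discarded.

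The two cosets of $C'_i$ in $C'_{i-1}$ have either equal or disjoint projections on $R$. In the first case, $W^{(i)}$ is useless. In the second, it is the synthetic channel of the corresponding step of the minor. The second case occurs $|R|$ times, so the first occurs $|N|$ times. \qed

\section{Proof of Lemma~\ref{lem:extension}}\label{app:extension}

We first show that the gap of $\rho^2_{\max}$ controls the gap of every smooth even function.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C$ such that every even $h\in C^4[-1,1]$ satisfies $|\Gamma_h|\le C\|h\|_{C^4}\,\Gamma_{t^2}$ on $[0,1]^2$.
\end{lemma}

\begin{proof}
Let $0<y\le x<1$. Since $1-y^2\le1-x^2y^2\le2(1-y^2)$, Eqn.~\eqref{eq:gaps} gives
\begin{equation}\label{eq:size}
\tfrac12x^2y^2(1-x)\le\Gamma_{t^2}\le2x^2y^2(1-x).
\end{equation}
Constants have gap zero, so assume $h(1)=0$. Then
\begin{align*}
|\Gamma_h|&\le|h(y)-h(xy)|+|h(x)|+\sum_\pm w_\pm|h(x_\pm)|\\
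&\le3\|h'\|_\infty(1-x),
\end{align*}
because $\sum_\pm w_\pm(1-x_\pm)=1-x$. This settles the case $y\ge\frac12$.

On $[-1,1]\times[-\frac12,\frac12]$, formula~\eqref{eq:gap} for $h$ defines a function $H$ with $\|H\|_{C^4}=O(\|h\|_{C^4})$. It is even in each variable, and it vanishes when $x=0$, $y=0$, or $x=1$. For $x\in[0,1]$, it follows that
\[
|\partial_y^2H|=O\bigl(\|h\|_{C^4}\min(x^2,1-x)\bigr).
\]
Since $H(x,0)=\partial_yH(x,0)=0$, we obtain $|H|=O(\|h\|_{C^4}\,x^2y^2(1-x))$. Now apply~\eqref{eq:size}.
\end{proof}

We now prove Lemma~\ref{lem:extension}. Both strict inequalities for $g$ survive a small uniform perturbation on $J$. We may therefore assume that $g$ is smooth on $[0,1]$ and that, for some $r>0$, the interval $[4r,1-4r]$ contains $J$ and the support of $g$. Extend $g$ evenly.

\emph{A penalty that vanishes on $J$.} Choose a smooth convex $\Psi$ on $[0,1]$ that vanishes on $\phi(J)$, has $\Psi''>0$ on $[0,\phi(1-r)]\setminus\phi(J)$, and is affine near $1$. Put $\psi=\Psi\circ\phi$ and
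\[
\beta(t,z)=\psi(t)-\psi(z)-\Psi'(\phi(z))\bigl(\phi(t)-\phi(z)\bigr)\ge0 .
\]
Let $Q=-\Gamma_\psi$. For $0<y\le x<1$, the identity $\Gamma_\phi=0$ gives
\begin{align}
Q={}&\bigl(\phi(y)-\phi(xy)\bigr)\bigl(\Psi'(\phi(x))-\Psi'(\phi(y))\bigr)\notag\\
&+\beta(xy,y)+\sum_\pm w_\pm\beta(x_\pm,x).\label{eq:penalty}
\end{align}
Every term is nonnegative. We claim that $\Gamma_g+\Lambda Q\ge0$ for all sufficiently large $\Lambda$. There are four regions.
\begin{enumerate}
\item Let $r\le y\le x\le1-r$. If $(x,y)\notin\cP_J$, then $xy$ or $x_-$ lies below $J$, or $x_+$ lies above $J$. The corresponding $\beta$ in~\eqref{eq:penalty} is positive. The part of this region where $\Gamma_g\le0$ is compact and disjoint from $\cP_J$, so $Q$ is bounded away from zero there.

\item Let $y<r$ and $x\le2r$. All five biases in~\eqref{eq:gap} are below $4r$, so $\Gamma_g=0$.

\item Let $x>1-r$ and $y\ge1-2r$. Then $\Gamma_g=-w_-g(x_-)$. If this is nonzero, then $x_-\le1-4r$. Convexity then gives $Q\ge w_-\beta(1-4r,1-r)$, and $\beta(1-4r,1-r)$ is a positive constant.

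\item In all other cases, $[y,x]$ contains $[r,2r]$ or $[1-2r,1-r]$. Thus $\Psi'(\phi(x))-\Psi'(\phi(y))$ is bounded away from zero. The series for $\phi$ gives $\phi(y)-\phi(xy)\ge\frac12y^2(1-x)$. By Lemma~\ref{lem:smooth} and~\eqref{eq:size}, $|\Gamma_g|$ is at most a constant times $Q$.
\end{enumerate}
This proves the claim.

\emph{Polynomial approximation.} Set
\[
F_1=g-\Lambda\bigl(\psi-\Psi'(1)\phi\bigr).
\]
The function in parentheses is constant near $\pm1$, so $F_1$ is smooth and even on $[-1,1]$. We have $\Gamma_{F_1}=\Gamma_g+\Lambda Q\ge0$. Since $\psi=0$ on $J$ and $\int\phi\,d\tau=0$, we also have $\int F_1\,d\tau=\int g\,d\tau>0$.

Choose $\gamma>0$ so small that $F_2=F_1+\gamma t^2$ still has positive integral against $\tau$. Then $\Gamma_{F_2}\ge\gamma\,\Gamma_{t^2}$. By Lemma~\ref{lem:smooth}, every even polynomial $F$ sufficiently close to $F_2$ in $C^4[-1,1]$ satisfies $\Gamma_F\ge0$ and $\int F\,d\tau>0$. \qed

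\end{document}
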